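# Sinkhorn Distributionally Robust Control with a Gaussian Reference: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cescon, Martin, and Ferrari-Trecate recently stated an exact convex reformulation of finite-horizon linear quadratic control over affine policies, with conditional value-at-risk (CVaR) constraints and a Sinkhorn ambiguity set. Their setting has an empirical center, quadratic transport cost, a nondegenerate Gaussian reference, and positive regularization. We show that the theorem is false as printed: its program can return an unsafe controller, and its radius condition characterizes only nonemptiness of the ambiguity set. In the same setting, and for every radius at which this set is nonempty, we give a short, self-contained proof of a corrected exact reformulation. The objective and the cost constraints are unchanged, and each safety requirement becomes one scalar convex inequality. The proof uses an entropy identity, the intermediate value theorem, and an intersection property of intervals. It invokes no duality theorem, minimax theorem, or weak compactness. We also give a short, separate proof of the same authors' weak compactness theorem.

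## I. Introduction

A controller designed from a few disturbance samples must tolerate errors in the estimated noise law. Distributionally robust (DR) control addresses this by optimizing against a set of laws, often a Wasserstein ball around the data [4]. Adding an entropy term to the transport cost gives the Sinkhorn ambiguity set, which also takes a prior law into account.

Wang, Gao, and Xie [3] proved strong duality for worst-case expectations over these sets. Cescon, Martin, and Ferrari-Trecate specialized it to unconstrained linear quadratic control [2], and state estimation is treated in [5]. The main theorem of [1], its Theorem 2, adds DR CVaR constraints to the control problem.

The argument in [1] has several layers. Existence of optimal couplings, lower semicontinuity of the discrepancy, and compactness of Wasserstein balls give weak compactness of the ambiguity set. Sion's minimax theorem is then applied to the CVaR, and the duality results of [3] and [2] are imported. Finally, a matrix relaxation is shown to be tight, one constraint at a time. Along the way, the proof of [1, Proposition 3] exchanges a maximum with an integral. That step is invalid, and the theorem cannot be proved verbatim.

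*Contributions:* We prove a corrected form of [1, Theorem 2] without additional hypotheses (Theorem 2 below). It covers individual and joint CVaR constraints, and it includes the smallest admissible radius. The statement changes in two places, and a scalar example shows that both changes are needed:

1. The radius condition characterizes nonemptiness of the ambiguity set, rather than feasibility of the control problem.
2. The linear matrix inequalities (LMIs) for safety are replaced by exact convex constraints.

We also show that the original LMIs, with two misprints repaired, are a relaxation, and that an explicit increase of the radius makes them safe. Weak compactness [1, Theorem 1] is no longer needed for control, but we prove it directly under weaker hypotheses.

Several ideas come from earlier work. The dual formula and the tilted couplings in Lemma 1 are those of [3], where a worst-case law is built from an optimal multiplier. We instead increase the tilt until the budget is exhausted, as Breuer and Csiszár do for relative entropy balls [7]. A different short duality proof, for Wasserstein balls, appears in [6]. That the CVaR interchange needs no compactness is known [8, Theorem 5.18]. Our proof of it is a one-dimensional case of the classical level-set approach to minimax theorems; see, e.g., [9]. The cost constraints are due to [1], [2].

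Section II fixes the definitions, and Section III treats convexity and compactness. Section IV proves the reformulation, and Section V gives the counterexample. The supporting proofs are in the appendices.

*Notation.* We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\|x\|_A^2=x^\top Ax$. The determinant of $A$ is $|A|$, and $\star$ marks a block determined by symmetry. The Borel probability measures on $\mathcal Z$ form the set $\mathcal P(\mathcal Z)$. The standard normal distribution function is $\Psi$.

## II. Preliminaries

Let $\mathcal Z$ be a closed subset of a Euclidean space. Fix a lower semicontinuous cost $c:\mathcal Z\times\mathcal Z\to\mathbb R_+$, a reference $\nu\in\mathcal P(\mathcal Z)$, and $\epsilon\ge0$.

**Definition 1** (Sinkhorn discrepancy, [3]). Let $\Gamma(\mathbb P,\mathbb Q)$ be the set of couplings with first marginal $\mathbb P$ and second marginal $\mathbb Q$. Set
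$$
W_c^\epsilon(\mathbb P,\mathbb Q)=\inf_{\pi\in\Gamma(\mathbb P,\mathbb Q)}F(\pi),\qquad 
F(\pi)=\mathbb E_\pi[c]+\epsilon\,\mathrm{KL}(\pi\|\mathbb P\times\nu),\tag{1}
$$
where the entropy term is omitted if $\epsilon=0$. The Sinkhorn ambiguity set, or $\mathcal S$-set, with center $\mathbb P$ and radius $\rho\ge 0$ is
$$
\mathbb B_{\rho,\epsilon}(\mathbb P)=\{\mathbb Q\in\mathcal P(\mathcal Z):W_c^\epsilon(\mathbb P,\mathbb Q)\le\rho\}.\tag{2}
$$

**Definition 2** (CVaR, [12]). For a $\mathbb Q$-integrable loss $\ell$ and $\gamma\in(0,1)$,
$$
\mathrm{CVaR}_\gamma^{\mathbb Q}(\ell)=\inf_{\tau\in\mathbb R}\mathbb E_{\mathbb Q}[\ell^\tau],\qquad \ell^\tau=\tau+\tfrac1\gamma(\ell-\tau)_+ .
$$
For $\gamma=1$ the CVaR is the mean, and we put $\ell^\tau=\ell$.

We use the following textbook facts. The map $\pi\mapsto\mathrm{KL}(\pi\|\mu)$ is nonnegative, convex, and weakly lower semicontinuous [10, Section 1.4]. The map $\pi\mapsto\mathbb E_\pi[c]$ is weakly lower semicontinuous, by the portmanteau theorem. A tight, weakly closed set of probability measures is weakly compact, by Prokhorov's theorem [11]. The topological facts are used only for the compactness claim of Theorem 1.

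## III. Properties of Sinkhorn Ambiguity Sets

The $\mathcal S$-set inherits its properties from the sublevel sets of $F$. The proof is in Appendix I.

**Theorem 1.** *The set $\mathbb B_{\rho,\epsilon}(\mathbb P)$ is convex. It is weakly compact under either of the following conditions:*

*(a) $c\ge d^p$ for some $p\ge1$ and some metric $d$ on $\mathcal Z$ whose closed balls are compact;*

*(b) $\epsilon>0$.*

Case (a) is [1, Theorem 1] without its moment assumption on $\mathbb P$. Only convexity is used below.

## IV. Finite-Horizon Sinkhorn Robust Constrained Control

### A. Problem setup

Consider a linear time-varying plant under causal affine output feedback over a horizon $T$. Let $w\in\mathbb R^s$ collect the initial state and the disturbances. The stacked states and inputs equal $\Phi w+\phi$. As in [1], the decision variables are the closed-loop maps $(\Phi,\phi)$. They range over the affine space $\mathcal A$ of achievable maps [1, (23)], and we use only that $\mathcal A$ is convex.

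Given $D\succeq0$, row vectors $M_{jk}$, and scalars $m_{jk}$, the cost and the safety losses are
$$
J(w)=\|D^{1/2}(\Phi w+\phi)\|^2,\qquad 
\ell_j(w)=\max_{k\in[n_j]}\{M_{jk}(\Phi w+\phi)+m_{jk}\},\quad j\in[L].
$$
The next assumption is in force from now on. It is the setting of [1, Theorem 2], whose formulas involve $\log\epsilon$ and $\Sigma^{-1}$.

**Assumption 1.** $\mathcal Z=\mathbb R^s$, $c(x,y)=\|x-y\|^2$, $\epsilon>0$, and $\nu=\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. The center is $\hat{\mathbb P}=\frac1N\sum_{i=1}^N\delta_{\hat w_i}$.

Write $\mathbb B=\mathbb B_{\rho,\epsilon}(\hat{\mathbb P})$ and $V(f)=\sup_{\mathbb Q\in\mathbb B}\mathbb E_{\mathbb Q}[f]$. For $\gamma\in(0,1]$, the control problem is
$$
\inf_{(\Phi,\phi)\in\mathcal A}V(J)\quad\text{subject to}\quad
\sup_{\mathbb Q\in\mathbb B}\mathrm{CVaR}_\gamma^{\mathbb Q}(\ell_j)\le0\quad\forall j\in[L].\tag{3}
$$
Taking every $n_j=1$ gives [1, (11)]. Taking $L=1$ gives the joint constraint of [1, Proposition 3].

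### B. Worst-case expectations

For $\lambda>0$, define
$$
\Lambda_i(f,\lambda)=\lambda\epsilon\log\int\exp\Big(\frac{f(w)-\lambda\|w-\hat w_i\|^2}{\lambda\epsilon}\Big)\,d\nu(w).\tag{4}
$$
Put $\Lambda_i(f,0)=\sup f$, and let
$$
U(f,\lambda)=\lambda\rho+\frac1N\sum_{i=1}^N\Lambda_i(f,\lambda).\tag{5}
$$
Both functionals are nondecreasing in $f$.

For quadratic $f$, (4) is a Gaussian integral. Set
$$
H=I+\tfrac\epsilon2\Sigma^{-1},\qquad h_i=\hat w_i+\tfrac\epsilon2\Sigma^{-1}m,\qquad \eta_i=\|\hat w_i\|^2+\tfrac\epsilon2\|m\|^2_{\Sigma^{-1}}.
$$
Let $f(w)=w^\top Qw+2q^\top w+r$ with $Q$ symmetric, and let $M=\lambda H-Q$. Once the density of $\nu$ is inserted, the exponent in (4) becomes
$$
\frac{-w^\top Mw+2(q+\lambda h_i)^\top w+r-\lambda\eta_i}{\lambda\epsilon}.
$$
The integral is therefore finite exactly when $M\succ0$. In that case, completing the square gives
$$
\Lambda_i(f,\lambda)=\kappa(\lambda,M)+\|q+\lambda h_i\|^2_{M^{-1}}+r-\lambda\eta_i,
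\qquad
\kappa(\lambda,M)=\frac{\lambda\epsilon}2\log\frac{(\lambda\epsilon/2)^s}{|\Sigma|\,|M|}.\tag{6}
$$
Define $\mathbb Q_0=\frac1N\sum_i\mathcal N(H^{-1}h_i,\frac\epsilon2H^{-1})$ and
$$
\rho_0=-\frac1N\sum_{i}\Lambda_i(0,1)
=\frac\epsilon2\log\Big|\Sigma+\frac\epsilon2I\Big|-\frac{\epsilon s}2\log\frac\epsilon2+\frac1N\sum_i\big(\eta_i-\|h_i\|^2_{H^{-1}}\big).\tag{7}
$$
This is the threshold in [1, (15)], with the term $\|\hat w_i\|^2$ placed inside the average. The following lemma is proved in Appendix II-A.

**Lemma 1.** *The set $\mathbb B$ is nonempty if and only if $\rho\ge\rho_0$, and it then contains $\mathbb Q_0$. Let $\rho\ge\rho_0$, and let $f$ be a convex quadratic or a maximum of finitely many affine functions. Then*
$$
V(f)=\inf_{\lambda>0}U(f,\lambda)<\infty .
$$
*Moreover:*

*(i) If $\rho>\rho_0$, then $V(f)=\min_{\lambda\ge0}U(f,\lambda)$. For nonconstant $f$, this minimum is attained at some $\lambda>0$, and the supremum $V(f)$ is attained by a law with a positive density.*

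*(ii) If $\rho=\rho_0$, then $V(f)=\mathbb E_{\mathbb Q_0}[f]$.*

### C. Sinkhorn DR CVaR reformulation

Each law in $\mathbb B$ that satisfies a CVaR constraint has an interval of thresholds $\tau$ certifying it. Convexity of $\mathbb B$ forces these intervals to share a point, and Lemma 1 then applies. The proof is in Appendix II-B.

**Proposition 1.** *Let $\rho\ge\rho_0$, and let $\ell$ be a maximum of finitely many affine functions. Then $\sup_{\mathbb Q\in\mathbb B}\mathrm{CVaR}^{\mathbb Q}_\gamma(\ell)\le0$ if and only if there are $\tau\in\mathbb R$ and $\sigma\ge0$ with $G(\ell,\tau,\sigma)\le0$, where*
$$
G(\ell,\tau,\sigma)=\begin{cases}U(\ell^\tau,\sigma),&\rho>\rho_0,\\ \mathbb E_{\mathbb Q_0}[\ell^\tau],&\rho=\rho_0.\end{cases}\tag{8}
$$

**Remark 1.** For the individual constraints of [1, (11)], $U(\ell^\tau,\sigma)$ has a closed form. Let $\ell(w)=a^\top w+b$ with $a\neq0$, and let $\gamma<1$ and $\sigma>0$. Under the $i$th component of $\mathbb Q_0$, the variable $\ell-\tau$ is normal with mean $\alpha_i=a^\top H^{-1}h_i+b-\tau$ and standard deviation $\beta=\sqrt{\epsilon/2}\,\|a\|_{H^{-1}}$. Put $\theta=\gamma\sigma\epsilon$. Splitting the integral at $\ell=\tau$ gives
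$$
U(\ell^\tau,\sigma)=\tau+\sigma(\rho-\rho_0)+\frac{\sigma\epsilon}N\sum_i\log\Big[\Psi\Big(-\frac{\alpha_i}\beta\Big)+e^{\frac{\alpha_i}\theta+\frac{\beta^2}{2\theta^2}}\,\Psi\Big(\frac{\alpha_i}\beta+\frac\beta\theta\Big)\Big].\tag{9}
$$
For joint constraints, (8) involves multivariate Gaussian integrals, and we make no claim about the cost of evaluating them.

### D. Convex reformulation of the control problem

Consider the following program in the variables $(\Phi,\phi)\in\mathcal A$, $\lambda>0$, $Q=Q^\top$, $q\in\mathbb R^s$, $\sigma_j\ge0$, and $r,s_i,\zeta_i,\tau_j\in\mathbb R$:
$$
\inf\ \lambda\rho+\frac1N\sum_{i=1}^Ns_i\qquad\text{subject to, for all } i\in[N],\ j\in[L],\tag{10}
$$
$$
M=\lambda H-Q\succ0,\tag{10a}
$$
$$
\kappa(\lambda,M)+\zeta_i\le s_i,\tag{10b}
$$
$$
\begin{bmatrix}M&q+\lambda h_i\\ \star&\zeta_i-r+\lambda\eta_i\end{bmatrix}\succeq0,\tag{10c}
$$
$$
\begin{bmatrix}\begin{bmatrix}Q&q\\ \star&r\end{bmatrix}&\star\\ D^{1/2}\begin{bmatrix}\Phi&\phi\end{bmatrix}&I\end{bmatrix}\succeq0,\tag{10d}
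$$
$$
G(\ell_j,\tau_j,\sigma_j)\le0.\tag{10e}
$$
The objective and (10a)–(10d) are exactly those of [1, (16a)–(16d)], where $r$ is called $c$.

**Theorem 2.** *Under Assumption 1, the $\mathcal S$-set is nonempty if and only if $\rho\ge\rho_0$. For every such $\rho$, a pair $(\Phi,\phi)$ is feasible for (3) if and only if it extends to a feasible point of (10). Its worst-case cost $V(J)$ is then the infimum of the objective of (10) over these extensions. This infimum is attained if $\rho>\rho_0$ and $J$ is nonconstant.*

*In particular, (3) and (10) have the same optimal value and, after taking the infimum over the auxiliary variables, the same optimal closed-loop maps.*

*Proof.* The first claim is part of Lemma 1. Fix $(\Phi,\phi)\in\mathcal A$. The variables $\tau_j,\sigma_j$ occur only in (10e). By Proposition 1, they can be chosen to satisfy it exactly when the constraints of (3) hold.

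For the other variables, put $f(w)=w^\top Qw+2q^\top w+r$. By Schur complements and (6):

- (10d) says that $f\ge J$ pointwise;
- (10a)–(10c) hold for some $\zeta_i$ exactly when $\Lambda_i(f,\lambda)\le s_i$.

Since $\Lambda_i$ is nondecreasing in $f$, the best choice for a given $\lambda$ is $f=J$ and $s_i=\Lambda_i(J,\lambda)$. The objective is then $U(J,\lambda)$, and no choice is feasible if this value is infinite. By Lemma 1, the infimum over $\lambda>0$ equals $V(J)<\infty$ and is attained in the stated case. ∎

Convexity follows from Hölder's inequality; see Appendix II-C.

**Proposition 2.** *For $\rho\ge\rho_0$, the program (10) is jointly convex in all its variables.*

It remains to explain what the safety LMIs of [1] express. For $\ell(w)=\max_{k\in[n]}(a_k^\top w+b_k)$, put $a_{n+1}=0$ and $b_{n+1}=\tau$. The LMIs ask for $\tau,z_i\in\mathbb R$ and $\sigma\ge0$ such that
$$
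\sigma\rho+\frac{\gamma-1}\gamma\tau+\frac1N\sum_iz_i\le0,\tag{11a}
$$
$$
\begin{bmatrix}4\sigma H&a_k/\gamma+2\sigma h_i\\ \star&z_i-\sigma\kappa(1,H)-b_k/\gamma+\sigma\eta_i\end{bmatrix}\succeq0\qquad\forall i\in[N],\ k\in[n+1].\tag{11b}
$$
These are [1, (16e)–(16f)] with two misprints repaired. There, the upper left block reads $4\sigma I+\sigma\epsilon\Sigma^{-1}$, and the constant term has the state dimension in place of $s$. The next result is proved in Appendix II-D.

**Proposition 3.** *Let $\rho>\rho_0$ and $\gamma\in(0,1)$. If $\sup_{\mathbb Q\in\mathbb B}\mathrm{CVaR}^{\mathbb Q}_\gamma(\ell)\le0$, then (11) is solvable. Conversely, this CVaR constraint holds if (11) is solvable with $\rho$ replaced by $\rho+\epsilon\log(n+1)$ in (11a).*

## V. A Counterexample

Take $T=1$ and scalar signals, with $x_0=y_0=w$ and $u_0=Kw+v$. Use the positive definite cost $J=x_0^2+(u_0-x_0)^2$ and the single safety loss $\ell=u_0-\frac12$. Let
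$$
\gamma=\tfrac16,\qquad N=1,\qquad \hat w_1=0,\qquad \nu=\mathcal N(0,1),\qquad \epsilon=2,\qquad \rho=\log2+\tfrac1{16}.
$$
Then $H=2$, $h_1=\eta_1=0$, $\rho_0=-\kappa(1,H)=\log2$, and $\mathbb Q_0=\mathcal N(0,\frac12)\in\mathbb B$. The state dimension equals $s$, so the second misprint has no effect.

*The program of [1] returns $u_0=x_0$.* By Lemma 1, $V(w^2)$ is attained by a law with a positive density. Under that law, every $(K,v)\ne(1,0)$ has expected cost strictly larger than $V(w^2)$. Thus $(K,v)=(1,0)$ is the unique unconstrained minimizer of $V(J)$.

For this policy $a_1=1$ and $b_1=-\frac12$. Choose
$$
\sigma=4,\qquad \tau=-\tfrac14,\qquad z_1=-4\log2-\tfrac32 .
$$
Then (11a) holds with equality. With the upper left block as printed in [1], the two matrices in (11b) are
$$
\begin{bmatrix}24&6\\6&3/2\end{bmatrix}\succeq0,\qquad\begin{bmatrix}24&0\\0&0\end{bmatrix}\succeq0 .
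$$
Repairing the misprint changes $24$ to $32$ and preserves both inequalities. The cost constraints represent $V(J)$ exactly, by the proof of Theorem 2. Hence [1, (16)] has a minimizer, and every minimizer has $u_0=x_0$.

*This policy is unsafe.* The CVaR is nonincreasing in $\gamma$, so
$$
\mathrm{CVaR}_{1/6}^{\mathbb Q_0}\big(w-\tfrac12\big)\ \ge\ \mathrm{CVaR}_{1/2}^{\mathbb Q_0}(w)-\tfrac12=\mathbb E_{\mathbb Q_0}|w|-\tfrac12=\frac1{\sqrt\pi}-\frac12>0 .
$$
Even the underlying chance constraint fails, since $\mathbb Q_0(u_0>\frac12)=\Psi(-1/\sqrt2)\approx0.24>\frac16$. Problem (3) itself is feasible, because $u_0=0$ is safe.

*The radius condition does not imply feasibility.* Replace the safety loss by $x_0-\frac12$. The same calculation shows that no policy is feasible, although $\rho>\rho_0$.

**Remark 2.** No other finite system of LMIs describes the safety constraint exactly for all admissible data. Take $s=2$, $\epsilon=2$, $\nu=\mathcal N(0,I)$, the two samples $\pm(2,0)$, $\rho=\rho_0$, and $\gamma=\frac12$. For a unit vector $a$ with first coordinate $u$, the law of $a^\top w$ under $\mathbb Q_0$ is symmetric. Hence $a^\top w+b$ is safe exactly when $b\le-\chi(u)$, where $\chi(u)=\mathbb E|u+Z|$ and $Z\sim\mathcal N(0,\frac12)$.

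Projections of sets defined by LMIs are semialgebraic, and so are derivatives of semialgebraic functions [13, Chapter 2]. An exact LMI description would therefore make $\chi''(u)=2e^{-u^2}/\sqrt\pi$ semialgebraic on $(-1,1)$, but this function is transcendental.

## VI. Conclusion

Under Assumption 1, Sinkhorn DR control over affine policies with CVaR constraints has an exact finite-dimensional convex reformulation whenever the ambiguity set is nonempty. The cost constraints of [1] are exact. Its safety LMIs should be replaced by (10e), or repaired and used with the larger radius of Proposition 3. Efficient evaluation of the exact joint constraint remains to be studied.

## Appendix I. Proof of Theorem 1

Let $\mathcal C_r$ be the set of $\pi\in\mathcal P(\mathcal Z\times\mathcal Z)$ with first marginal $\mathbb P$ and $F(\pi)\le r$. It is convex and weakly closed, because $F$ is convex and lower semicontinuous. Writing $\pi^{(2)}$ for the second marginal, the definition of an infimum gives
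$$
\mathbb B_{\rho,\epsilon}(\mathbb P)=\bigcap_{r>\rho}\{\pi^{(2)}:\pi\in\mathcal C_r\}.
$$
The map $\pi\mapsto\pi^{(2)}$ is affine and continuous. This proves convexity, and it reduces compactness to tightness of each $\mathcal C_r$.

(a) Let $K_R$ be the closed $d$-ball of radius $R$ about a fixed point. By the triangle and Markov inequalities, every $\pi\in\mathcal C_r$ gives mass at most $\mathbb P(K_R^c)+r/R^p$ to the complement of the compact set $K_R\times K_{2R}$. This bound tends to zero as $R\to\infty$.

(b) This is the standard tightness of entropy sublevel sets [10]. Let $\mu=\mathbb P\times\nu$, $\pi\in\mathcal C_r$, and $u=d\pi/d\mu$. Since $u\log u\ge-1$, for every Borel set $A$ and every $R>1$,
$$
\pi(A)\le R\mu(A)+\int_{\{u>R\}}u\,d\mu\le R\mu(A)+\frac{r/\epsilon+1}{\log R}.
$$
Choose $R$ large, and then let $A$ be the complement of a sufficiently large compact set. ∎

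## Appendix II. Proofs for Section IV

### A. Proof of Lemma 1

Let $f$ be as in the lemma. For $t\ge0$, put $g_i(t)=\Lambda_i(tf,1)$ and $g=\frac1N\sum_ig_i$. Then
$$
g(0)=-\rho_0,\qquad U(f,1/t)=\frac{\rho+g(t)}t\quad(t>0).
$$
The function $g$ is finite exactly on an interval $[0,\bar t)$. If $f$ is piecewise affine, then $\bar t=\infty$. If $f$ has quadratic part $Q\ne0$, then $\bar t$ is the first $t>0$ at which $H-tQ$ is singular.

For $t\in[0,\bar t)$, let $\pi_t$ be the law whose density with respect to $\hat{\mathbb P}\times\nu$ at $(\hat w_i,w)$ is
$$
\exp\Big(\frac{tf(w)-\|w-\hat w_i\|^2-g_i(t)}\epsilon\Big).
$$
Its first marginal is $\hat{\mathbb P}$. Call its second marginal $\mathbb Q_t$; for $t=0$ this is the mixture defined in Section IV-B. These laws have Gaussian tails, locally uniformly in $t$. By dominated convergence, $g(t)$, $\mathbb E_{\mathbb Q_t}[f]$, and $F(\pi_t)$ are finite and continuous on $[0,\bar t)$.

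Any $\pi\in\Gamma(\hat{\mathbb P},\mathbb Q)$ with $F(\pi)<\infty$ has finite second moments, so the logarithm of the density above is $\pi$-integrable. Changing the reference measure in (1) from $\hat{\mathbb P}\times\nu$ to $\pi_t$ gives the identity
$$
F(\pi)=t\,\mathbb E_{\mathbb Q}[f]-g(t)+\epsilon\,\mathrm{KL}(\pi\|\pi_t).\tag{12}
$$
In particular,
$$
\mathbb E_{\mathbb Q_t}[f]=\frac{F(\pi_t)+g(t)}t\qquad(0<t<\bar t).\tag{13}
$$

*Nonemptiness.* At $t=0$, (12) gives $F(\pi)\ge\rho_0$, with equality at $\pi_0$. This proves the first claim.

*Upper bound.* Let $\mathbb Q\in\mathbb B$ and $0<t<\bar t$. Drop the entropy term in (12) and take the infimum over $\pi$, obtaining $\mathbb E_{\mathbb Q}[f]\le(\rho+g(t))/t$. Hence $V(f)<\infty$, and $V(f)\le U(f,\lambda)$ for all $\lambda\ge0$. The cases $\lambda=0$ and $1/\lambda\ge\bar t$ are trivial.

*Equality for $\rho=\rho_0$.* By (13) and $F(\pi_t)\ge\rho_0$, as $t\downarrow0$,
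$$
V(f)\le U(f,1/t)\le\mathbb E_{\mathbb Q_t}[f]\longrightarrow\mathbb E_{\mathbb Q_0}[f]\le V(f).
$$

*Equality for $\rho>\rho_0$.* If $f$ is constant, then $U(f,\lambda)=f+\lambda(\rho-\rho_0)$ and the claims follow. Otherwise,
$$
g(t)/t\to\infty\qquad\text{as }t\uparrow\bar t.\tag{14}
$$
If $\bar t<\infty$, this follows from (6), because $|H-tQ|\to0$. If $\bar t=\infty$, note that the nonconstant convex function $f$ is unbounded above. For every $R$ we have
$$
g_i(t)\ge tR+\epsilon\log\int_{\{f>R\}}e^{-\|w-\hat w_i\|^2/\epsilon}\,d\nu(w),
$$
and the last term is finite and independent of $t$. This proves (14).

Suppose that $F(\pi_t)<\rho$ for all $t<\bar t$. Then every $\mathbb Q_t$ lies in $\mathbb B$. Since $F\ge0$, (13) gives $V(f)\ge g(t)/t$, which contradicts (14) and $V(f)<\infty$.

As $F(\pi_0)=\rho_0<\rho$, the intermediate value theorem now gives $t>0$ with $F(\pi_t)=\rho$. For this $t$, the law $\mathbb Q_t$ lies in $\mathbb B$ and has a positive density. By (13), $\mathbb E_{\mathbb Q_t}[f]=U(f,1/t)$, which matches the upper bound. ∎

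### B. Proof of Proposition 1

The function $\ell^\tau$ is a maximum of finitely many affine functions. By Lemma 1, it therefore suffices to show that the CVaR constraint holds if and only if $V(\ell^\tau)\le0$ for some $\tau$. The "if" direction and the case $\gamma=1$ are immediate.

Let $\gamma<1$, and assume the CVaR constraint. Each $\mathbb Q\in\mathbb B$ has finite second moments, so $\psi_{\mathbb Q}(\tau)=\mathbb E_{\mathbb Q}[\ell^\tau]$ is finite and convex. It tends to infinity with $|\tau|$, because
$$
\psi_{\mathbb Q}(\tau)\ge\max\{\tau,\ \tau+(\mathbb E_{\mathbb Q}[\ell]-\tau)/\gamma\}.
$$
Thus $I_{\mathbb Q}=\{\tau:\psi_{\mathbb Q}(\tau)\le0\}$ is a nonempty compact interval.

Suppose that two of these intervals are disjoint, say $\max I_{\mathbb Q}<\tau_0<\min I_{\mathbb Q'}$. At $\tau_0$ both functions are positive, $\psi_{\mathbb Q}$ has a positive subgradient, and $\psi_{\mathbb Q'}$ has a negative one. Hence some mixture $\mathbb Q''$ of $\mathbb Q$ and $\mathbb Q'$ satisfies $0\in\partial\psi_{\mathbb Q''}(\tau_0)$. It follows that
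$$
\mathrm{CVaR}^{\mathbb Q''}_\gamma(\ell)=\psi_{\mathbb Q''}(\tau_0)>0 .
$$
This is impossible, since $\mathbb Q''\in\mathbb B$ by convexity. The intervals therefore meet pairwise, and $\tau=\sup_{\mathbb Q\in\mathbb B}\min I_{\mathbb Q}$ lies in all of them. For this $\tau$ we have $V(\ell^\tau)\le0$. ∎

### C. Proof of Proposition 2

The functional $\Lambda_i$ is positively homogeneous in $(f,\lambda)$, and
$$
\Lambda_i(f+f',\lambda+\lambda')\le\Lambda_i(f,\lambda)+\Lambda_i(f',\lambda').
$$
For $\lambda,\lambda'>0$, this is Hölder's inequality with exponents $(\lambda+\lambda')/\lambda$ and $(\lambda+\lambda')/\lambda'$. If, say, $\lambda'=0$, it follows from $f'\le\sup f'$. Hence $\Lambda_i$ is jointly convex.

For each $w$, the value $\ell_j^{\tau_j}(w)$ is convex in $(\Phi,\phi,\tau_j)$. Both $U$ and $\mathbb E_{\mathbb Q_0}$ are convex and nondecreasing in their function argument, so (10e) is convex.

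By (6), $\kappa(\lambda,\lambda H-Q)$ equals $\Lambda_i(f,\lambda)$ for the quadratic $f$ with coefficients $(Q,-\lambda h_i,\lambda\eta_i)$. These coefficients are linear in $(\lambda,Q)$, so (10b) is convex. The objective is linear, $\mathcal A$ is convex, and the remaining constraints are LMIs. ∎

### D. Proof of Proposition 3

Put $f_k(w)=(a_k^\top w+b_k)/\gamma$, so that $\ell^\tau=\frac{\gamma-1}\gamma\tau+\max_{k\in[n+1]}f_k$. For $\sigma>0$, (6) and a Schur complement show that (11b) is equivalent to $z_i\ge\Lambda_i(f_k,\sigma)$. The same holds for $\sigma=0$, where both conditions mean that $a_k=0$ and $z_i\ge b_k/\gamma$. Thus, for given $(\tau,\sigma)$, the system (11) is solvable exactly when
$$
\underline U(\tau,\sigma):=\sigma\rho+\frac{\gamma-1}\gamma\tau+\frac1N\sum_i\max_k\Lambda_i(f_k,\sigma)\le0 .
$$
The exponential of a maximum is at least each individual exponential and at most their sum. Therefore
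$$
\max_k\Lambda_i(f_k,\sigma)\le\Lambda_i\big(\max_kf_k,\sigma\big)\le\max_k\Lambda_i(f_k,\sigma)+\sigma\epsilon\log(n+1),\tag{15}
$$
with equality throughout when $\sigma=0$. Averaging over $i$ gives
$$
\underline U(\tau,\sigma)\le U(\ell^\tau,\sigma)\le\underline U(\tau,\sigma)+\sigma\epsilon\log(n+1).
$$
Both claims now follow from Proposition 1. ∎

The proof of [1, Proposition 3] treats the first inequality in (15) as an equality. This is the step that fails in Section V.
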